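# The Shattering Depth: If a wide rectifier net is mean-centered, when does exponential shattering stop?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balduzzi et al. (2017) showed that gradients at two inputs of a depth-$L$ rectifier network have correlation $2^{-L}$, provided neurons are co-active as often as independent fair coins. We determine how far this law extends in infinitely wide networks at initialization, with neurons centered at their population means and no per-neuron variance normalization. For standard Gaussian data in dimension $d\to\infty$ and two orthogonal inputs of length $\sqrt d$, the law holds up to an explicit depth $L_*\approx8.65\,d^{1/3}$ and no further. We compute the logarithm of the correlation to leading order at all depths with $\log L=o(d)$. For a fixed data distribution with finite mean and unbounded support, the decay at nondegenerate pairs of inputs is always subexponential. If the tail is regular of index $p\in(1,\infty]$, the correlation is $L^{-6+3/p+o(1)}$. If the data also have finite variance, resnets normalized by one scale per layer give $(\log L)^{-6+3/p+o(1)}$ in place of the predicted $L^{-1/2}$.

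## 1. Introduction

The gradients of a deep network can have the right size and still be nearly unrelated from one input to the next. Balduzzi et al. (2017) named this *shattering*. They computed correlations of $2^{-L}$ for feedforward nets, $(3/4)^L$ for unnormalized resnets, and order $L^{-1/2}$ for normalized resnets.

All three formulas rest on their Assumption 1: in every layer, half the neurons are active for each input and a quarter are active for both. Their simulations show that the assumption fails in plain networks and holds on average under batch normalization. Centering appears to be what is needed. Their 24-layer example uses only mean-centering, and their resnet calculation replaces variance normalization by one scale per layer. This suggests a question: **if every neuron is centered, for how long do the formulas remain true?**

We give a sharp answer for Gaussian data, and find the law that replaces the formulas at large depth for a broad class of unbounded distributions. No assumption on activations is made.

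The results concern initialization. Width tends to infinity first, and means are taken over the data distribution. A common rescaling of each layer is allowed. Dividing each neuron by its own standard deviation is a different model, which we do not treat.

**Terminology.** A network is *centered* if each rectifier's input has its mean over the data subtracted. A neuron is *co-active* for two inputs if its rectifier is positive on both.

### 1.1. The Shattering Depth

**The exponential law holds for about $d^{1/3}$ layers.** Take standard Gaussian data in dimension $d\to\infty$ and two orthogonal inputs of length $\sqrt d$. Theorem 1 proves that a centered feedforward net has gradient correlation $(1+o(1))2^{-L}$ up to any fixed fraction, less than one, of $L_*\approx8.65\,d^{1/3}$.

**Then it stops.** In the same setting the correlation is $2^{-(1+o(1))L_*}$ at every depth from $L_*$ to any fixed power of $d$. Two further regimes appear at depths exponential in $d^{1/3}$.

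**The final rate is set by the tail of the data.** Theorem 2 treats a fixed distribution with finite mean and unbounded support. For nondegenerate pairs, the co-active fraction tends to $\frac12$ instead of $\frac14$. For regular tails of index $p$, the feedforward correlation is $L^{-6+3/p+o(1)}$. Gaussian data give exponent 6 in every dimension.

### 1.2. Outline

Section 2 explains the mechanism informally. Section 3 defines the model and states the results. The appendix contains the proofs.

### 1.3. Related work

The wide-network calculus used here is standard (Cho & Saul, 2009; Poole et al., 2016; Schoenholz et al., 2017). Without centering, angles between representations decay like $3\pi/l$ (Hayou et al., 2019), which gives gradient correlation $L^{-3+o(1)}$. That recursion involves only the two inputs. Centering couples them to the entire data distribution.

Centered networks appear as mean-only batch normalization (Salimans & Kingma, 2016) and as the "scale+bias" initialization of Luther & Seung (2019). The latter paper argues informally, in infinite input dimension, that gradient variance grows by $\pi/(\pi-1)$ per layer. Yang et al. (2019) obtain this rate for full batch normalization at large batch size, assuming convergence to a symmetric fixed point. They also show that the eigenvalue governing fluctuations in length tends to 1 as the batch grows. In our model the corresponding direction is marginal, and its quadratic term produces the depth $d^{1/3}$. Labatie (2019) reports ill-behaved moments in deep normalized feedforward nets.

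The closest work is Nachum et al. (2024), to whom the picture of a cluster and an escaping outlier is due. They observe it in centered rectifier nets on finite batches. They prove that it arises in a simplified model with scalar inputs and coordinate projections as weights, and they prove a stability result for Gaussian layers. They do not derive rates for gradient correlations. We follow Gaussian-weight networks from the input layer and obtain the sharp onset depth and the decay exponents.

## 2. Observations on mean-centering

This section is heuristic and is not used in the proofs.

Suppose representations are nearly orthogonal and have mean length $a$. A centered feedforward layer changes a length $r$ according to
$$r^2\ \mapsto\ \Big(1-\frac1\pi\Big)r^2+\frac{(r-a)^2}{\pi}.$$
The first term shrinks all lengths by $e^{-\lambda}=\sqrt{1-1/\pi}$. The second makes a relative excess $\tau=r/a-1$ grow as $\tau\mapsto\tau+\tau^2/\kappa$, with $\kappa=2(\pi-1)$. An input with excess $\delta>0$ therefore escapes after about $\kappa/\delta$ layers. Its length then freezes near $e^{-\lambda\kappa/\delta}$ while the other lengths keep shrinking.

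Under a Gaussian, such inputs have probability about $e^{-d\delta^2}$. They take over the mean at the depth $l$ where
$$\lambda l=\min_{\delta>0}\big(\lambda\kappa/\delta+d\delta^2\big).$$
From then on the subtracted mean reflects the outliers. Ordinary inputs experience it as a large common bias, and activate the same neurons.

## 3. Analysis

Let $X\sim\mu$ be nonconstant data in $\mathbb R^d$ with finite mean, and let $\rho(t)=\max(t,0)$. The network has width $N$ and layers
$$\mathbf x_0=\mathbf Ux,\qquad \mathbf x_{l+1}=\sqrt{1-\varepsilon_l}\,\mathbf x_l+\sqrt{\varepsilon_l}\,\mathbf W^l\rho(\bar{\mathbf x}_l),\qquad \bar{\mathbf x}_l=\mathbf x_l-\mathbb E_X\mathbf x_l(X).\tag{1}$$
Its output is $f=\mathbf w^\top\mathbf x_L$. All weights are independent centered Gaussians. The entries of $\mathbf W^l$ have variance $2/N$, and those of $\mathbf U$ and $\mathbf w$ have variance 1.

The numbers $\varepsilon_l\in(0,1]$ select the architecture. Feedforward nets have $\varepsilon_l=1$. Resnets without variance normalization have $\varepsilon_l=\frac12$, up to scale. Other constants give the scalar-gated highway nets of Balduzzi et al. We call $T_L=\sum_{l<L}\varepsilon_l$ the *effective depth*.

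**Proof strategy.** Centering leaves distances unchanged, and rectifiers contract them. The first step shows that, once outliers dominate the mean, the other inputs stay clustered forever. Inside the cluster the gradient correlation decays like the **cube** of the distance, and the reciprocal distance grows at a rate inversely proportional to the **mean length**. The second step computes the mean length by tracking which outliers survive.

**Definition 1.** *Let $\nabla(x)$ be the derivative of $f$ at input $x$ with respect to one neuron of layer 0, with the population means held fixed. A pair $x\ne y$ is **nondegenerate** if $x-\mathbb EX$ and $y-\mathbb EX$ are nonzero and do not point in opposite directions.*

**Proposition 1** (wide limit)**.** *For a nondegenerate pair, as $N\to\infty$, $\mathbb E[\nabla(x)^2]\to1$ and*
$$\mathbb E[\nabla(x)\nabla(y)]\ \to\ \mathcal R_L(x,y):=\prod_{l<L}\Big(1-\frac{\varepsilon_l\theta_l}{\pi}\Big)>0,\tag{2}$$
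*where $\theta_l$ is the limiting angle between $\bar{\mathbf x}_l(x)$ and $\bar{\mathbf x}_l(y)$. The co-active fraction in layer $l$ tends to $(\pi-\theta_l)/2\pi$.*

Assumption 1 of Balduzzi et al. thus says that $\theta_l=\pi/2$. For constant $\varepsilon$ it predicts $(1-\varepsilon/2)^L$.

### 3.1. High-dimensional data

Fix $\varepsilon\in(0,1]$ and put
$$\nu=-\log\Big(1-\frac\varepsilon2\Big),\quad \lambda=-\frac12\log\Big(1-\frac\varepsilon\pi\Big),\quad \kappa=\frac{2(\pi-\varepsilon)}{\varepsilon},\quad L_*=\frac32\Big(\frac{2\kappa^2d}{\lambda}\Big)^{1/3}.$$

**Theorem 1** (the shattering depth)**.** *Let $\varepsilon_l=\varepsilon$ and $\mu=\mathcal N(0,I_d)$, and let $x,y$ be orthogonal of length $\sqrt d$. Let $d\to\infty$, with $L=L(d)\ge1$.*

*a) If $L\le(1-\eta)L_*$ for a fixed $\eta>0$, then $\mathcal R_L=(1+o(1))(1-\varepsilon/2)^L$.*

*b) If $\log L=o(d)$, then*
$$-\log\mathcal R_L=(1+o(1))\cdot\begin{cases}\nu L,& L\le L_*,\\ \nu L_*+3\log L,& L_*<L\le e^{\lambda L_*/3},\\ (\nu-3\lambda)L_*+6\log L+3\lambda\kappa\sqrt{d/\log L},& L>e^{\lambda L_*/3}.\end{cases}$$

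Part (a) proves the exponential formulas in this setting without assuming anything about activations. Part (b) shows that their range cannot be extended: at depth $(1+\eta)L_*$ they are too small by a factor $e^{\Theta(d^{1/3})}$. Numerically, $L_*\approx8.65\,d^{1/3}$ for feedforward nets and $L_*\approx20.6\,d^{1/3}$ for $\varepsilon=\frac12$.

### 3.2. A fixed distribution

Let $H(t)=-\log\mathbb P(\|X-\mathbb EX\|>t)$. We say that $\mu$ has a *regular tail of index* $p\in(1,\infty]$ if its support is unbounded, $H(t)/\log t\to p$, and there is $\gamma\ge0$ with $H(ct)/H(t)\to c^\gamma$ for all $c>0$. Gaussians have $p=\infty$. Student distributions with $p>1$ degrees of freedom have index $p$.

**Theorem 2** (correlation at large depth)**.** *Let $\mu$ have finite mean and unbounded support, suppose $T_L\to\infty$, and let $x,y$ be nondegenerate. As $L\to\infty$:*

*a) The co-active fraction tends to $\frac12$, and $e^{-o(T_L)}\le\mathcal R_L\le T_L^{-3+o(1)}$.*

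*b) If $\mu$ has a regular tail of index $p$, then $\mathcal R_L=T_L^{-6+3/p+o(1)}$.*

Every exponent in $(3,6]$ occurs. In particular, the exponent 3 in part (a) cannot be improved. An arbitrarily rare heavy-tailed component in the data changes the exponent at all nondegenerate pairs.

### 3.3. Rescaling in feedforward nets

Suppose $\mu$ has finite variance. Divide each layer by a scalar so that, in the wide limit, the variance over the data averages to 1 across neurons. This is the scale+bias initialization. It leaves correlations unchanged, but the gradient variance becomes some $\mathcal C_L$.

**Corollary 1** (variance of gradients)**.** *Let $\varepsilon_l=1$.*

*a) In the setting of theorem 1(a), $\ \log\mathcal C_L=\min(L,\,2^{-1/3}L_*)\log\frac{\pi}{\pi-1}+o(L_*)$.*

*b) For fixed $\mu$ with a regular tail of index $p>2$, $\ \mathcal C_L=L^{1-2/p+o(1)}$.*

Exponential explosion therefore ends before exponential shattering does. Between depths $2^{-1/3}L_*$ and $L_*$ the correlation keeps halving, while the log-variance is constant to leading order.

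### 3.4. Rescaling in resnets

Now consider
$$\mathbf x_{l+1}=\mathbf x_l+\beta\,\mathbf W^l\rho(\bar{\mathbf x}_l/\sigma_l),\tag{3}$$
where $\sigma_l^2$ is the wide limit of $\mathbb E_X\|\bar{\mathbf x}_l(X)\|^2/N$. Assumption 1 leads Balduzzi et al. to a correlation of order $1/(\beta\sqrt L)$ for normalized resnets.

**Corollary 2** (correlation in rescaled resnets)**.** *Fix $\beta>0$, a nondegenerate pair, and a distribution with finite variance and a regular tail of index $p$. Then network (3) has $\mathcal R_L=(\log L)^{-6+3/p+o(1)}$.*

## 4. Conclusion

In wide centered networks on unbounded data with finite mean, exponential shattering is transient. Rare long inputs capture the mean, and the tail of the data then governs the gradients at ordinary inputs.

The outliers that end the exponential regime in theorem 1 have probability $e^{-\Theta(d^{1/3})}$. A small minibatch will not contain them, and the theorem makes no claim about minibatch statistics. Bounded data, per-neuron variance normalization and the effect on training are also outside our results.

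# APPENDIX

The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ means equality up to such constants. When the layer index is omitted, a prime on a layer quantity denotes the next layer.

## A1. The wide limit

Define
$$\psi(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad n(\theta)=\psi(\theta)+\frac{\cos\theta}2=\frac1\pi+\frac1\pi\int_0^{\cos\theta}\arcsin t\,dt .$$
On $[0,\pi]$ the function $\psi$ is increasing, $\psi\asymp\theta^3$, and $\psi=\theta^3/3\pi+O(\theta^5)$. The integral formula gives
$$\tfrac1\pi\le n\le\tfrac12,\qquad n-\tfrac1\pi\le\tfrac15\cos^2\theta,\qquad \Big|\frac{dn}{d\theta}\Big|\le\tfrac12\sin\theta,\qquad \tfrac12-n\le\tfrac12\sin\theta.\tag{A1}$$

Let $\Gamma$ be a standard Gaussian linear functional (isonormal process) on a Hilbert space, and put $\Phi(h)=\sqrt2\rho(\Gamma h)\in L^2$. For $h,k$ at angle $\theta$, the arc-cosine formula (Cho & Saul, 2009) reads
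$$\langle\Phi(h),\Phi(k)\rangle=\|h\|\|k\|\big(\cos\theta+\psi(\theta)\big)=\tfrac12\langle h,k\rangle+\|h\|\|k\|\,n(\theta).$$
The map $\Phi$ is positively homogeneous, length-preserving and 1-Lipschitz. The odd part of $\Phi(h)$ under $\Gamma\mapsto-\Gamma$ is $\Gamma h/\sqrt2$.

Define the limiting centered representations by $h_0(x)=x-\mathbb EX$ and
$$h_{l+1}(x)=\sqrt{1-\varepsilon_l}\,h_l(x)\ \oplus\ \sqrt{\varepsilon_l}\,\big(\Phi(h_l(x))-m_l\big),\qquad m_l=\mathbb E\,\Phi(h_l(X)).$$
Since $\mathbb Eh_l(X)=0$, the vector $m_l$ is even. Taking the odd part of the second component recovers $h_l$ linearly from $h_{l+1}$. The representations of a nondegenerate pair therefore stay nonzero, distinct, and at angle less than $\pi$.

**Proof of proposition 1.** Let $\mathbf t_0\sim\mathcal N(0,I_N)$ be independent of the weights, and put $\mathbf t_l=(\partial\mathbf x_l/\partial\mathbf x_0)\mathbf t_0$. Neurons are exchangeable, so $\mathbb E[\nabla(x)\nabla(y)]=\mathbb E\langle\mathbf t_L(x),\mathbf t_L(y)\rangle/N$. We have
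$$\begin{aligned}\bar{\mathbf x}_{l+1}&=\sqrt{1-\varepsilon_l}\,\bar{\mathbf x}_l+\sqrt{\varepsilon_l}\,\mathbf W^l\big(\rho(\bar{\mathbf x}_l)-\mathbb E_X\rho(\bar{\mathbf x}_l(X))\big),\\ \mathbf t_{l+1}&=\sqrt{1-\varepsilon_l}\,\mathbf t_l+\sqrt{\varepsilon_l}\,\mathbf W^l\big(1_{\bar{\mathbf x}_l>0}\odot\mathbf t_l\big).\end{aligned}$$
By Minkowski's inequality, $\|\bar{\mathbf x}_l(z)\|/\sqrt N$ and $\|\mathbf t_l(z)\|/\sqrt N$ have $L^4$ norms at most $C_l(1+\|z\|)$, uniformly in $N$.

Consider the empirical distribution, over neurons, of $\bar{\mathbf x}_l$ at any finite set of inputs together with $\mathbf t_l(x)$ and $\mathbf t_l(y)$. We claim that it converges in probability, in the 2-Wasserstein metric, to a centered Gaussian with two independent blocks. The first block has the Gram matrix of $h_l$ as covariance. The second has unit variances and covariance $\mathcal R_l$. For $l=0$ this is the law of large numbers.

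Given the earlier layers, the terms containing $\mathbf W^l$ have i.i.d. Gaussian rows. Their covariance is $2/N$ times the Gram matrix of the vectors in parentheses. Before centering, these entries converge by the inductive hypothesis, because the integrands have quadratic growth and are almost surely continuous under the limit law. The moment bound gives convergence in $L^1$, and permits averaging over inputs by dominated convergence.

The entries between the blocks vanish in the limit, since the second block is centered and independent of the first. Two Gaussians at angle $\theta_l$ are both positive with probability $(\pi-\theta_l)/2\pi$. So the off-diagonal entry of the second block tends to $(1-\theta_l/\pi)\mathcal R_l$. Adding these conditionally independent rows to the skip terms convolves the limit laws, which proves the claim for $l+1$. The moment bound also gives convergence of the expectations. □

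## A2. Geometry of centered layers

Write $r_l(x)=\|h_l(x)\|$ and $D_l(x,y)=\|h_l(x)-h_l(y)\|$, and let $\theta_l(x,y)$ be the angle between $h_l(x)$ and $h_l(y)$. The angle is taken to be $\pi/2$ if either vector vanishes. Set
$$a_l=\mathbb Er_l(X),\quad S_L=\sum_{l<L}\varepsilon_la_l,\quad u_l(x)=\frac{\mathbb E[r_l(X)\,n(\theta_l(x,X))]}{a_l},\quad v_l=\frac{\mathbb E[r_l(X)u_l(X)]}{a_l}.$$
Then $u,v\in[\frac1\pi,\frac12]$, $\langle\Phi(h(x)),m\rangle=a\,r(x)u(x)$ and $\|m\|^2=a^2v$. Using a tilde for values at the second input, we get
$$\langle h',\tilde h'\rangle=r\tilde r\big(\cos\theta+\varepsilon\psi(\theta)\big)-\varepsilon a(ru+\tilde r\tilde u)+\varepsilon a^2v,\tag{A2}$$
$$r'^2=r^2-2\varepsilon aru+\varepsilon a^2v,\tag{A3}$$
$$D'^2=D^2-2\varepsilon r\tilde r\,\psi(\theta).\tag{A4}$$

For a bounded set $G\subset\mathbb R^d$, let $M_l=\sup_Gr_l$. Call $G$ **small** at layer $l$ if $a_l>1.1M_l$. Constants in this section are absolute.

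**Lemma A1.** *Let $j\le l$.*

*a) $r_l(x)\le r_j(x)+a_j$ and $a_l\le2a_j$.*

*b) $r_l(x)\ge r_j(x)-(S_l-S_j)/2$.*

*c) If $G$ is not small at $l$, then $M_{l+1}\le M_l-\varepsilon_la_l/25$.*

*d) $S_l-S_j\le25M_j+22b\,(T_l-T_j)$, where $b=\mathbb E[r_j(X)+a_j;\,X\notin G]$.*

*e) If $T_l\ge1$, then $r_l\ge a_l/11$ and $D_l\le22\,r_l\tilde r_l\theta_l/a_l$.*

*Proof.* a) Since $h_l$ has mean zero, (A4) gives $r_l(x)\le\mathbb ED_l(x,X)\le\mathbb ED_j(x,X)\le r_j(x)+a_j$. Averaging over $x$ gives the second bound.

b) By (A3), $r'^2\ge r^2-\varepsilon ar+\varepsilon a^2/\pi\ge(r-\varepsilon a/2)^2$.

c) We have $r'^2\le r^2-2\varepsilon ar/\pi+\varepsilon a^2/2$, which is convex in $r\in[0,M]$. Since $a\le1.1M$, its value at $r=M$ is at most $M^2-0.08\,\varepsilon aM$, and its value at $r=0$ is at most $0.605M^2$. Both are at most $(M-\varepsilon a/25)^2$.

d) Let $k$ be the first layer in $[j,l)$ at which $G$ is small, or $k=l$ if there is none. Part (c) gives $S_k-S_j\le25M_j$. If $k<l$, part (a) gives $a_k\le M_k+b\le a_k/1.1+b$. Hence $a_k\le11b$, and all later $a_i$ are at most $22b$.

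e) Fix $t\ge0$. At any layer, let
$$Z=(\Phi(\tilde h)-m)-t(\Phi(h)-m)=\Phi(\tilde h)-\Phi(th)-(1-t)m.$$
Taking odd parts gives $\|\tilde h-th\|\le\sqrt2\|Z\|$. As $\Phi$ is 1-Lipschitz, $|1-t|\,\|m\|\le(1+\sqrt2)\|Z\|$. For $j<l$ we have $\|m_j\|^2\ge a_l^2/4\pi$ by (a). Unrolling $\|\tilde h'-th'\|^2=(1-\varepsilon)\|\tilde h-th\|^2+\varepsilon\|Z\|^2$ yields
$$\|\tilde h_l-th_l\|^2\ge\frac{1-e^{-T_l}}{4\pi(1+\sqrt2)^2}(1-t)^2a_l^2\ge\frac{(1-t)^2a_l^2}{121}.$$
The choice $t=0$ gives the first claim. For $t=\tilde r/r$ the left side is at most $(\tilde r\theta)^2$, so $|r-\tilde r|\le11r\tilde r\theta/a$. Finally $D\le\tilde r\theta+|r-\tilde r|\le22r\tilde r\theta/a$. □

The next lemma shows that clustering is permanent.

**Lemma A2.** *Suppose $\mu(G^c)\le\xi\le10^{-5}$ and $G$ is small at a layer $k$ with $T_k\ge1$. For all $l\ge k$:*

*a) $M_l\le44a_l$.*

*b) $a_j\le44a_l$ whenever $k\le j\le l$ and $T_l-T_j\le1/(44\xi)$.*

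*c) If $T_l\ge T_k+1/\xi$, then $D_l\le C\xi a_l$ and $\theta_l\le C\xi$ for all pairs in $G$.*

*Proof.* Let $G$ be small at $i\ge k$. Then $\mathbb E[r_i;G^c]\ge a_i/11$. Define the *window* of $i$ as the layers $j\ge i$ with $T_j-T_i\le1/(22\xi)$. In the window, $S_j-S_i\le a_i/(11\xi)$ by lemma A1(a). Lemma A1(b) then gives $\mathbb E[r_j;G^c]\ge a_i/11-a_i/22$. Thus
$$a_i/22\le a_j\le2a_i\quad\text{and}\quad M_j\le2a_i\qquad\text{in the window of }i.\tag{A5}$$

At each layer $j$ of the window where $G$ is not small, $M$ falls by at least $\varepsilon_ja_i/550$. This cannot continue for effective depth more than 1100. So $G$ is small again within effective depth $1102$, which is less than $1/(44\xi)$. By induction, small layers recur forever with gaps of at most this size. Applying (A5) from the last small layer at or before $l$ proves (a). Applying it from the last one at or before $j$ proves (b).

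For (c), choose a small layer $i\ge k$ with $1/(44\xi)\le T_l-T_i\le1/(22\xi)$. In its window, (A4) and lemma A1(e) give
$$\frac1{D'}-\frac1D\ge\frac{D^2-D'^2}{2D^3}\ge\frac{c\,\varepsilon r\tilde r\theta^3}{D^3}\ge\frac{c\,\varepsilon a^3}{(r\tilde r)^2}\ge\frac{c\,\varepsilon}{a_i}.$$
Summing gives $D_l\le C\xi a_i\le C\xi a_l$. The angle bound follows from $D^2\ge c\,r\tilde r\theta^2$ and $r,\tilde r\ge a/11$. □

Let
$$\chi=1-\frac{(r-\tilde r)^2}{D^2}=\frac{2r\tilde r(1-\cos\theta)}{D^2}$$
be the angular share of the squared distance.

**Lemma A3** (cubic law)**.** *If $\chi\ge\frac12$ and $\theta\le2\pi/3$, then*
$$\log\frac{\mathcal R}{\mathcal R'}=\big(3+O(\theta+1-\chi)\big)\log\frac D{D'}\qquad\text{and}\qquad\frac1{D'}-\frac1D\asymp\frac{\varepsilon}{\sqrt{r\tilde r}}.$$

*Proof.* By (A4), $D'^2/D^2=1-\varepsilon\chi\,\psi(\theta)/(1-\cos\theta)$. The ratio $\psi/(1-\cos\theta)$ is at most $\frac12$ because $n\le\frac12$. It is comparable to $\theta$, and equals $2\theta/3\pi+O(\theta^3)$. Hence $\log(D/D')\asymp\varepsilon\theta$, and more precisely $\log(D/D')=(1+O(\theta))\,\varepsilon\chi\theta/3\pi$. By (2), $\log(\mathcal R/\mathcal R')=(1+O(\theta))\,\varepsilon\theta/\pi$. This proves the first claim. The second follows from $D\asymp\sqrt{r\tilde r}\,\theta$. □

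## A3. High-dimensional Gaussian data

By homogeneity, take $X\sim\mathcal N(0,I_d/d)$ and $x,y$ orthonormal. Fix a sufficiently small $\eta>0$ and let $d$ be large. Constants may depend on $\varepsilon$, and they depend on $\eta$ only where indicated. Put
$$\delta(z)=\big|\|z\|-1\big|,\qquad J(t)=\frac{\lambda\kappa}t+dt^2,\qquad s(t)=e^{-(1-\eta)\lambda\kappa/t},\qquad l_0=\lfloor(1-2\eta)L_*\rfloor,$$
with $s(0)=0$. The function $J$ has its minimum at $\delta_*=(\lambda\kappa/2d)^{1/3}$ and increases afterwards. Direct computation gives
$$J(\delta_*)=\lambda L_*=3d\delta_*^2,\qquad \kappa/\delta_*=2L_*/3.$$

We use three standard Gaussian estimates:

- $\mathbb P(\delta(X)>t)\le2\exp\big(-dt^2\max(\frac12,1-Ct)\big)$, by the chi-square Chernoff bound.
- $\mathbb P(\|X\|\ge1+t)=e^{-(1+o(1))dt^2}$ for $\delta_*\le t=o(1)$, by the chi density and Stirling's formula.
- $\mathbb P(|\cos\theta_0(z,X)|>t)\le2e^{-dt^2/2}$ for $z\ne0$, by the spherical cap bound.

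For a sufficiently small $\delta_1=\delta_1(\eta)$, the first estimate gives
$$\mathbb E[e^{(1-\eta)d\delta^2};\,\delta\le\delta_1]\le C_\eta,\qquad\mathbb E[1+\|X\|^2;\,\delta>\delta_1]\le e^{-c_\eta d}.\tag{A6}$$
Since $s(\delta)=e^{-(1-\eta)J(\delta)}e^{(1-\eta)d\delta^2}$, it follows that for $t\ge\delta_*$,
$$\mathbb E[s(\delta);\,\delta\le\delta_1]\le C_\eta e^{-(1-\eta)\lambda L_*},\qquad\mathbb E[s(\delta);\,t<\delta\le\delta_1]\le C_\eta e^{-(1-\eta)J(t)}.\tag{A7}$$

Let $\zeta=d^{-2/5}$, so that $\zeta=o(\delta_*)$ and $\zeta L_*=o(1)$. Define the *core* $G_0=\{\delta\le\zeta\}$ and the normalized lengths $\varrho_l=e^{\lambda l}r_l$ and $\alpha_l=e^{\lambda l}a_l$.

### A3.1. Before the shattering depth

**Lemma A4.** *For all $l\le l_0$:*

*a) $|\alpha_l-1|\le3\zeta$, and $|\varrho_l-1|\le2\zeta$ on the core.*

*b) $|\cos\theta_l(x,y)|\le C\zeta$.*

*c) If $\delta(z)\le\delta_1$, then $r_l(z)\le C\big(e^{-\lambda l}+s(\delta(z))\big)$.*

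*In addition:*

*d) If $\delta_*\le t=o(1)$ and $\|z\|\ge1+t$, then $r_{l_0}(z)\ge e^{-(1+\eta)\lambda\kappa/t}$.*

*Proof.* Let $w_l=\sup_{z\neq0}u_l(z)-1/\pi$. We prove (a)–(c) by induction, together with $w_l\le K\zeta^2$ for a constant $K\ge1$ chosen below. They hold at $l=0$, since $\alpha_0=1-O(1/d)$ and $w_0\le1/(5d)$.

Assume they hold at all layers before $l\le l_0$. At those layers, (A2) and (A3) become
$$\varrho'\tilde\varrho'\cos\theta'=\varrho\tilde\varrho\,\frac{(1-\frac\varepsilon2)\cos\theta+\varepsilon(n(\theta)-\frac1\pi)}{1-\varepsilon/\pi}+\frac2\kappa(\varrho-\alpha)(\tilde\varrho-\alpha)+O\big(K\zeta^2(1+\varrho+\tilde\varrho)\big),\tag{A8}$$
$$\varrho'^2=\varrho^2+\frac2\kappa(\varrho-\alpha)^2+O\big(K\zeta^2(1+\varrho)\big).\tag{A9}$$
When $\tau=\varrho-1$ lies in $[-\frac12,\frac12]$, this gives
$$\tau'=\tau+\tau^2/\kappa+O(|\tau|^3+\zeta|\tau|+K\zeta^2).\tag{A10}$$

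*The core.* While $|\tau|\le2\zeta$, it moves by $O(K\zeta^2)$ per layer. The total over $L_*$ layers is $o(\zeta)$. So $|\varrho_l-1|\le2\zeta$ on $G_0$.

*Other lengths.* Let $\delta(z)\le\delta_1$ and $t=\max(\delta(z),\delta_*/3)$. For $j\le(1-\eta)\kappa/t$, put
$$\bar\tau_j=\frac{t}{1-(1+\eta)jt/\kappa}\le\frac{\delta_1}{\eta^2}.$$
This sequence satisfies $\bar\tau_{j+1}\ge\bar\tau_j+(1+\eta)\bar\tau_j^2/\kappa$. If $|\tau_j|\le\bar\tau_j$, the error in (A10) is at most $\eta\bar\tau_j^2/\kappa$, for $\delta_1$ small and $d$ large. Hence $|\tau_j|\le\bar\tau_j\le\frac12$ up to $j=\min(l,\lfloor(1-\eta)\kappa/t\rfloor)$.

For this last $j$ we get $r_l(z)\le4e^{-\lambda j}$, using lemma A1(a) if $j<l$. Since $s(\delta_*/3)\le e^{-\lambda l}$, part (c) follows at layer $l$. Combining (c) with (A6), (A7) and $r_l\le r_0+a_0$ gives
$$\mathbb E[\varrho_l;G_0^c]\le C\mu(G_0^c)+C_\eta e^{-\eta\lambda L_*}+Ce^{\lambda L_*-c_\eta d}\le\zeta^2.\tag{A11}$$
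Therefore $|\alpha_l-1|\le3\zeta$.

*Angles.* Take any $z\ne0$ and any $\tilde z\in G_0$ with $|\cos\theta_0(z,\tilde z)|\le\zeta$. We may assume $K\zeta\le1$. Since $\varrho^2+\frac2\kappa(\varrho-\alpha)^2\ge c(1+\varrho)^2$, equation (A9) gives $\varrho'\ge(1-C\zeta)\varrho$ and $\varrho'\ge c(1+\varrho)$, and likewise for $\tilde\varrho$. Also $|\tilde\varrho-\alpha|\le5\zeta$. While $|\cos\theta|\le\frac1{10}$, (A1) and (A8) therefore yield
$$|\cos\theta'|\le\frac{1-0.48\,\varepsilon}{1-\varepsilon/\pi}\,|\cos\theta|+C\zeta .$$
The multiplier is less than 1. Hence $|\cos\theta_l(z,\tilde z)|\le C_1\zeta$, with $C_1$ independent of $K$. This includes (b).

Now average over $\tilde z\sim\mu$ in the definition of $u_l(z)$. Use (A1) on the inputs just treated, and use (A11) and the cap bound on the rest. This gives $w_l\le(C_1^2+4)\zeta^2$. Taking $K=C_1^2+4$ closes the induction.

*Part (d).* For $\tau\ge\delta_*$, equation (A9) gives $\varrho'^2\ge\varrho^2+\tau^2/\kappa$, so $\tau$ increases. While $\tau\le\delta_1$, (A10) shows that $1/\tau$ falls by at least $(1-\eta/3)/\kappa$ per layer. Once $\tau>\delta_1$, a further $C_\eta$ layers bring $\varrho$ above $2/(1-e^{-\lambda})$. This happens at a layer $j\le(1+\eta)\kappa/t\le l_0$. By lemma A1(b) and part (a),
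$$r_{l_0}(z)\ge r_j(z)-\sum_{i\ge j}e^{-\lambda i}\ge e^{-\lambda j}.\qquad\square$$

### A3.2. After the shattering depth

Let $\delta_L=\max\big(\delta_*,\sqrt{(\log L)/d}\,\big)$.

**Lemma A5.** *If $L\ge l_0$ and $\log L=o(d)$, then $-\log a_L=(1+O(\eta))J(\delta_L)$.*

*Proof.* Put $t=(1+\eta)\delta_L$. Then $t\to0$, $J(t)=o(d)$, $e^{-\lambda l_0}\le s(t)$ and $(1-\eta)dt^2\ge\log L$. Apply lemma A1(d) from layer $l_0$ with $G=\{\delta\le t\}$. By lemma A4, (A6) and (A7),
$$M_{l_0}\le Cs(t),\qquad b\le C_\eta e^{-(1-\eta)J(t)}\le C_\eta s(t)/L.$$
Consequently
$$S_L-S_{l_0}\le C_\eta s(t).\tag{A12}$$

For the upper bound on $a_L$ there are two cases. If $\delta_L=\delta_*$, use $a_L\le2a_{l_0}\le4e^{-\lambda l_0}$. Otherwise $L=e^{d\delta_L^2}\ge2l_0$, and lemma A1(a) gives
$$a_L\le\frac{2(S_L-S_{l_0})}{\varepsilon(L-l_0)}\le C_\eta s(t)e^{-d\delta_L^2}.$$

For the lower bound, put $t_1=(1+4\eta)\delta_L$. We have $\frac{1+\eta}{1+4\eta}<\frac{1-\eta}{1+\eta}$ and $\delta_L\to0$. So by lemma A4(d), $r_{l_0}(z)/s(t)\to\infty$ uniformly on $\|z\|\ge1+t_1$. By (A12) and lemma A1(b), these inputs have $r_L\ge s(t)$. Thus
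$$a_L\ge s(t)\,\mathbb P(\|X\|\ge1+t_1)=e^{-(1+O(\eta))J(\delta_L)}.\qquad\square$$

**Proof of theorem 1.** For $L\le l_0$, lemma A4(b) and (2) give $\mathcal R_L=(1-\varepsilon/2)^Le^{O(\zeta L)}$. Since $\eta$ is arbitrary, this proves (a). It also proves (b) for $L\le l_0$.

By rotation invariance, $r_l(x)=r_l(y)$, so $\chi=1$. Rotation invariance also shows that three orthonormal inputs have equal pairwise angles at every layer. Their Gram matrix is positive semidefinite, so $\theta_l\le2\pi/3$. Hence lemma A3 applies at every layer.

*The transition.* For $l_0\le l\le e^{\lambda L_*/3}$, lemma A5 gives $a_l\ge e^{-(1+C\eta)\lambda L_*}$. The core has $M_{l_0}\le2e^{-\lambda l_0}$. By lemma A1(c), it is small at some layer between $l_0$ and $e^{C\eta L_*}$. Apply lemma A2 with $\xi=\eta$. There is then a layer $l_1$ with $l_0\le l_1\le e^{C\eta L_*}\le\frac12e^{\lambda L_*/3}$ such that
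$$\theta_l(x,y)\le C\eta\quad\text{and}\quad a_l/11\le r_l(x)\le44a_l\qquad\text{for all }l\ge l_1.\tag{A13}$$

Suppose $l_0\le L\le2l_1$. Lemma A4 gives $D_{l_0}\asymp e^{-\lambda l_0}$. Lemmas A1(e) and A3 give
$$1/D_{l_0}\le1/D_L\le1/D_{l_0}+Cl_1e^{(1+C\eta)\lambda L_*},$$
and $0\le\log(\mathcal R_{l_0}/\mathcal R_L)\le C\log(D_{l_0}/D_L)$. Therefore
$$-\log D_L=\lambda L_*+O(\eta L_*),\qquad-\log\mathcal R_L=\nu L_*+O(\eta L_*).\tag{A14}$$
In this range $L\ge l_0$ and $\log L=O(\eta L_*)$. So (A14) agrees with (b) up to relative error $O(\eta)$.

*Greater depths.* Suppose $L>2l_1$. By (A13) and lemma A3,
$$\frac1{D_L}-\frac1{D_{l_1}}\asymp\sum_{l_1\le l<L}\frac1{a_l}.$$
By lemma A1(a), the sum lies between $cL/a_{\lceil L/2\rceil}$ and $2L/a_L$. Lemma A5 now gives $-\log D_L=\log L+(1+O(\eta))J(\delta_L)$. Summing the cubic law from $l_1$, and using (A13) and (A14), yields
$$-\log\mathcal R_L=\nu L_*+3\big(\log L+J(\delta_L)-\lambda L_*\big)+O\big(\eta(L_*+\log L)\big).$$
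Here we used $\lambda L_*\le J(\delta_L)\le\lambda L_*+\log L$.

If $L\le e^{\lambda L_*/3}$, then $J(\delta_L)=\lambda L_*$. Otherwise $J(\delta_L)=\lambda\kappa\sqrt{d/\log L}+\log L$. This gives the last two lines of (b) with relative error $O(\eta)$. Let $d\to\infty$ and then $\eta\to0$. □

## A4. Unbounded data

Assume the hypotheses of theorem 2. Limits are now taken as $l\to\infty$.

First, $S_\infty=\infty$. Otherwise lemma A1(b) gives $a_l\ge\mathbb E(r_0-S_\infty/2)_+>0$ for all $l$, and $T_L\to\infty$ gives a contradiction.

By lemma A1(c), every ball is therefore small at infinitely many layers. Applying lemma A2 to larger and larger balls gives two facts.

- **(F1)** For fixed inputs $x,z$, we have $D_l(x,z)=o(a_l)$ and $\theta_l(x,z)\to0$, and eventually $r_l(x)\le44a_l$.
- **(F2)** For fixed $K$ and all large $l$, we have $a_j\le44a_l$ whenever $j\le l$ and $T_l-T_j\le K$.

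The next lemma shows that the cluster and the outliers lie close to one line. Put $\omega_l(z)=\mathbb E[r_l(X)\sin\theta_l(z,X)]/a_l$. By (A1) and the triangle inequality for angles,
$$\tfrac12-u(z)\le\tfrac12\omega(z),\qquad|u(x)-u(y)|\le\tfrac12\theta(x,y)\big(\omega(x)+\theta(x,y)\big).\tag{A15}$$

**Lemma A6.** *For each fixed $x$, $r_l(x)/a_l\to\frac12$ and $\omega_l(x)\to0$. Moreover, let $\eta>0$ be small, let $\Lambda$ be sufficiently large in terms of $\eta$, and put $A_l=\{r_l\ge\Lambda a_l\}$. Then for all large $l$, $\sup_{A_l}\omega_l\le C\eta$ and $\mathbb E[r_l;A_l]\ge a_l/3$.*

*Proof.* The set $A_l$ is nonempty by lemma A1(b). Take two inputs in $A_l$, and consider the layers $j\le l$ with $T_l-T_j\le4/\psi(\eta)+2$. By lemma A1(a) and (F2), both inputs have $r_j\ge(\Lambda/44-1)a_j$ at these layers. Equations (A2) and (A3) then give
$$\cos\theta'=\cos\theta+\varepsilon\big(\psi(\theta)+O(1/\Lambda)\big).$$
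Choose $\Lambda>44$ so large that the $O(1/\Lambda)$ term is at most $\psi(\eta)/2$ in absolute value.

The cosine gains at least $\varepsilon\psi(\eta)/2$ when $\theta\ge\eta$, and otherwise loses at most $\psi(\eta)/2$. Its total gain cannot exceed 2, so $\theta_j<\eta$ at one of these layers. From then until layer $l$, $\cos\theta\ge\cos\eta-\psi(\eta)/2\ge\cos2\eta$. Thus all angles within $A_l$ are at most $2\eta$ at layer $l$.

By (F1) and bounded convergence, $\mu(A_l)\to0$ and $\mathbb E[D_l(x,X);A_l^c]=o(a_l)$. Let $B=\mathbb E[r_l;A_l]$, and let $\mathbf e$ be the direction of $h_l(z)$ for any $z\in A_l$. Splitting $\mathbb Er_l$ and $\mathbb Eh_l$ over $A_l$ and its complement gives
$$a_l=r_l(x)+B+o(a_l),\qquad 0=h_l(x)+B\mathbf e+O(\eta a_l).$$
Hence $r_l(x)$ and $B$ both equal $(\frac12+O(\eta))a_l$, and the direction of $h_l(x)$ is $-\mathbf e+O(\eta)$. The mean distance of $h_l(X)$ from the line $\mathbb R\mathbf e$ is therefore $O(\eta a_l)$. This gives $\omega_l(z)=O(\eta)$ and $\omega_l(x)=O(\eta)$. The claims about $x$ follow because $\eta$ is arbitrary. □

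**Proof of theorem 2.**

a) By (F1), $\theta_l(x,y)\to0$. Proposition 1 then gives the co-active fraction and the bound $\mathcal R_L\ge e^{-o(T_L)}$.

We next show that $\chi_l\to1$. Let $Q=r^2-\tilde r^2$. By (A3),
$$Q'=Q-2\varepsilon a\big((r-\tilde r)u+\tilde r(u-\tilde u)\big).$$
Lemma A6 and (A15) give $u\to\frac12$, $(r+\tilde r)/a\to1$ and $\tilde r(u-\tilde u)=o(\tilde r\theta)=o(D)$. So
$$Q'=(1-\varepsilon)Q+o(\varepsilon aD).$$

Iterate this over an effective depth between $K$ and $K+1$, ending at layer $l$. On that range $a_j\le44a_l$ by (F2). Also $D_j=(1+o(1))D_l$, because $\log(D/D')=O(\varepsilon\theta)$ and $\theta\to0$. Since $|Q_j|\le2a_jD_j$ eventually, we get $\limsup|Q_l|/(a_lD_l)\le Ce^{-K}$. As $K$ is arbitrary, $|r-\tilde r|=o(D)$, which means $\chi\to1$.

For large $l$, lemma A3 now gives $1/D'-1/D\asymp\varepsilon/a$ and $\log(\mathcal R/\mathcal R')\sim3\log(D/D')$. Since $\sum_{l<L}\varepsilon_l/a_l\ge T_L/2a_0\to\infty$, summation yields
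$$-\log\mathcal R_L\ \sim\ 3\log\sum_{l<L}\frac{\varepsilon_l}{a_l}.\tag{A16}$$
In particular $\mathcal R_L\le T_L^{-3+o(1)}$.

b) It remains to compute $a_l$. Fix a small $\eta$. By lemma A6, (A15) and (A3), there are $\Lambda\ge1/\eta$, a layer $l_1$ and a number $q=\frac12-C\eta$ such that, for all $l\ge l_1$,
$$r'\le r-q\varepsilon a\ \text{ whenever }r\ge\Lambda a,\qquad\mathbb E[r;\,r\ge(\Lambda+2)a]\ge a/3.$$

For $t>0$, let $G=\{r_0\le t\}$ and $b(t)=\mathbb E[r_0+a_0;\,r_0>t]$. Inputs with $r<\Lambda a$ have $r'\le(\Lambda+1)a$. So $M'\le M-q\varepsilon a$ as long as $M\ge(\Lambda+2)a$. If this condition first fails at a layer $k\ge l_1$, then $a_k/3\le\mathbb E[r_k;G^c]\le b(t)$, and all later $a_l$ are at most $6b(t)$. Since $M_{l_1}\le t+a_0$, for every $t$ and $L$ we obtain
$$S_L\le S_{l_1}+(t+a_0)/q+6\,b(t)\,T_L.\tag{A17}$$

Write $T=T_L$. Regular variation lets us choose $t=t(T)$ with $H(t)\sim(1+\eta)\log T$. Then $t=T^{(1+\eta)/p+o(1)}$. All moments of $r_0$ of order below $p$ are finite, so Hölder's inequality gives
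$$b(t)\le e^{-(1-1/p-o(1))H(t)}=o(t/T).$$
By (A17), $S_L\le(2+C\eta)t$ for large $L$. Lemma A1(a,b) now gives
$$a_L\le\frac{2S_L}T\le T^{1/p-1+O(\eta)},\qquad a_L\ge\mathbb E\Big(r_0-\frac{S_L}2\Big)_+\ge\eta t\,e^{-H((1+C\eta)t)}\ge T^{1/p-1-O(\eta)}.$$
The last step uses regular variation, and its constant may depend on $\gamma$. Since $\eta$ is arbitrary,
$$a_L=T_L^{1/p-1+o(1)}.\tag{A18}$$
Therefore $\sum_{l<L}\varepsilon_l/a_l=T_L^{2-1/p+o(1)}$, and (A16) completes the proof. □

## A5. Rescaled networks

Let $V_l=\mathbb Er_l(X)^2$. The dominated convergence argument of section A1 identifies $V_l$ as the wide limit of the average variance in layer $l$ of (1). Averaging (A3) gives
$$V_{l+1}=V_l-\varepsilon_la_l^2v_l.\tag{A19}$$

**Proof of corollary 1.** By homogeneity and proposition 1, $\mathcal C_L=V_0/V_L$.

a) Use the notation of section A3. Then $V_0=1$ and $2\lambda=\log\frac\pi{\pi-1}$. The function $2\lambda\kappa/t+dt^2$ is minimized at $t=2^{1/3}\delta_*$, where its value is $2\lambda\cdot2^{-1/3}L_*$. For $L\le l_0$, lemma A4(c) and (A6) give
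$$V_L\le Ce^{-2\lambda L}+C_\eta e^{-(1-\eta)2\lambda\cdot2^{-1/3}L_*}.$$
Conversely, $V_L\ge a_L^2\ge ce^{-2\lambda L}$. Lemma A4(d) at the minimizer also gives
$$V_L\ge V_{l_0}\ge e^{-(1+O(\eta))2\lambda\cdot2^{-1/3}L_*}.$$
Let $d\to\infty$ and then $\eta\to0$.

b) By (F1) and (A18), $r_l\to0$ pointwise. Since $r_l\le r_0+a_0$, dominated convergence gives $V_l\to0$. By (A19) and (A18), $V_L\asymp\sum_{l\ge L}a_l^2=L^{2/p-1+o(1)}$. □

**Proof of corollary 2.** By homogeneity, each layer of (3) is a deterministic multiple of the corresponding layer of (1) with $\varepsilon_l=\beta^2/(\beta^2+\sigma_l^2)$. Equation (A19) becomes
$$\sigma_{l+1}^2=\sigma_l^2+\beta^2\big(1-a_l^2v_l/V_l\big).$$
Since $a_l^2\le V_l$ and $v_l\le\frac12$, the increment lies in $[\beta^2/2,\beta^2]$. Hence $T_L\asymp\log L$, with constants depending on $\beta$ and $\mu$. Theorem 2(b) gives the result. □
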